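\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sA}{\mathscr A}
\newcommand{\sB}{\mathscr B}
\newcommand{\sF}{\mathscr F}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Continuous free Markov processes]{Classification of continuous free Markov processes in one variable and weak solutions of free stochastic differential equations}
\author{Claude}
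\date{Autonomous unpublished manuscript}

\begin{abstract}
We study free Markov processes that are continuous, in the sense that their martingales have vanishing fourth variation. In any number of variables, the joint law of such a process is determined by its transition operators. In one variable we obtain a complete classification, without stationarity or smoothness: passing to the classical version is a bijection onto the classical Markov processes whose martingales jump only at totally inaccessible times and in detailed balance. Over an arbitrary tracial von Neumann algebra, the stationary reversible processes correspond bijectively to symmetric Markov semigroups. We apply this to one-variable free stochastic differential equations with square-integrable Borel coefficients. A solution of the associated classical martingale problem lifts to a weak solution, unique in joint law given its marginals, provided that the linear Fokker--Planck equation has uniqueness among solutions dominated by these marginals.
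\end{abstract}

\maketitle

\section{Introduction}

\subsection{Free Markov processes.}
Throughout, $(\sA,\tau)$ is a von Neumann algebra with a faithful normal tracial state. A \emph{process} is a family $\{M_t\}_{t\ge0}$ of von Neumann subalgebras of $\sA$. Its \emph{law} is the collection of all moments $\tau(f_1\cdots f_n)$, where $f_i\in M_{s_i}$ and the times $s_i$ come in any order. Our main case is that of \emph{one variable}: $M_t=W^*(U_t)\cong L^\infty(\mu_t)$ for a self-adjoint operator $U_t$ affiliated with $\sA$, with distribution $\mu_t$. Put
\[
\sB_{\le t}=W^*(M_s:s\le t),\qquad \sB_{\ge t}=W^*(M_s:s\ge t),
\]
and let $E_t$ and $E_{\le t}$ be the conditional expectations onto $M_t$ and $\sB_{\le t}$. The process is \emph{Markov} if $E_{\le s}f=E_sf$ for $f\in M_t$ and $s\le t$. Its \emph{transition operators} are the maps $P_{s,t}=E_s|_{M_t}$. Following Voiculescu \cite{Vo}, the process is \emph{free Markov} if $\sB_{\le t}$ and $\sB_{\ge t}$ are free with amalgamation over $M_t$ for every $t$. This implies the Markov property.

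A Markov process in one variable has a \emph{classical version} \cite{Bi,BKS}. This is the ordinary Markov process $X$ with
\[
\EE[f(X_s)g(X_t)]=\tau\bigl(f(U_s)g(U_t)\bigr).
\]
It records the time-ordered moments, but in general it does not determine a moment such as $\tau(U_sU_tU_sU_t)$. It may also jump when $U$ is norm continuous, as happens for free Brownian motion; see \cite{Bi,An,Wa}.

The basic examples of free Markov processes are solutions of free stochastic differential equations (SDEs)
\begin{equation}\label{eq:WY}
\dd U_t=\alpha(U_t)\,\dd t+\sum_{i=1}^l\beta^i(U_t)\,\dd W_t\,\gamma^i(U_t),
\end{equation}
where $W$ is a free Brownian motion. Biane and Speicher \cite{BS01} proved the free Markov property for additive noise, and Gao \cite{Gao} treated free L\'evy noise. Wei and Yin \cite{WY} recently proved global well-posedness and the free Markov property for \eqref{eq:WY} under local Lipschitz and Lyapunov conditions, and they asked more generally what can be said about well-posedness. Jekel, Kemp and Nikitopoulos \cite{JKN} have since developed a general strong solution theory for locally Lipschitz coefficients.

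Classically, the theory beyond Lipschitz coefficients rests on the converse passage, from Markov processes to equations. This suggests two questions. 1) \emph{Classification}: what are all the continuous free Markov processes? 2) \emph{Weak solutions}: which of them solve free SDEs, and can they be used to solve equations with merely measurable coefficients?

\subsection{Classification.}
For a partition $\Pi=\{0=t_0<t_1<\dots<t_K\}$ with mesh $|\Pi|$, we write $I_k=(t_k,t_{k+1}]$ and $\Delta_ky=y_{t_{k+1}}-y_{t_k}$. Since there are no sample paths, we express continuity through a vanishing variation, as in noncommutative martingale theory \cite{JP}.

\begin{definition}\label{def:cont}
A Markov process is \emph{continuous} if, for every $t$ and $f\in M_t$, the martingale $m_s=E_{\le s}f$ satisfies
\[
V_\Pi(f):=\sum_k\|\Delta_km\|_4^4\longrightarrow0
\]
as the mesh of the partition $\Pi$ of $[0,t]$ tends to zero.
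\end{definition}

This depends only on the algebras $M_t$. If $\sA$ is commutative, it says that these martingales have continuous paths. The solutions of \cite{WY} are continuous in this sense (Section \ref{sec:ex}). Our first result holds for arbitrary algebras $M_t$.

\begin{theorem}\label{thm:unique}
Two continuous free Markov processes with the same tracial algebras $M_t$ and the same transition operators have the same law.
\end{theorem}

Continuity cannot be dropped (Section \ref{sec:ex}). We next describe the transition operators that occur in one variable. Let $X$ be any real-valued Markov process on $[0,\infty)$, with its augmented natural filtration. For $t\ge0$ and a bounded real Borel function $f$, the \emph{coordinate} of $(f,t)$ is
\[
z_s=\EE[f(X_t)\mid X_s],\qquad s\ge0.
\]
It is a martingale on $[0,t]$ and a reverse martingale on $[t,\infty)$. Hence almost surely it has one-sided limits $z_{s\pm}$ along the rationals at every $s$.

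\begin{definition}\label{def:bal}
The process $X$ has \emph{balanced jumps} if the martingale $m=z|_{[0,t]}$ has the following properties for every $(f,t)$.
\begin{enumerate}
\item[(J-1)] It is continuous in $L^2$, and the predictable bracket $\langle m\rangle$ of its c\`adl\`ag version is continuous.
\item[(J-2)] For every finite vector $Z$ of coordinates, the finite measure
\[
\EE\sum_{0<s<t}(m_s-m_{s-})^2\,\delta_{(s,\,Z_{s-},\,Z_{s+})}
\]
is invariant under the exchange of its last two arguments.
\end{enumerate}
\end{definition}

Condition (J-1) says that jumps are totally inaccessible. Condition (J-2) says that at each time every jump is as frequent as its reverse. For a finite chain with continuous rates $q_t$ and positive marginals, it reads $\mu_t(x)q_t(x,y)=\mu_t(y)q_t(y,x)$. Nothing is required of the motion between jumps. The following is our main result.

\begin{theorem}\label{thm:class}
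For a real-valued Markov process $X$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $X$ is the classical version of a continuous free Markov process.
\item $X$ is the classical version of a continuous Markov process in some $(\sA,\tau)$.
\item $X$ has balanced jumps.
\end{enumerate}
Consequently, the classical version gives a bijection between the laws of continuous free Markov processes in one variable and the laws of real-valued Markov processes with balanced jumps.
\end{theorem}

In several variables we classify the reversible processes. Suppose that every $M_t$ is a copy of one tracial algebra $(M,\tau)$. We call the process \emph{stationary} if its law is invariant under time shifts, and \emph{reversible} if its law on each $[0,T]$ is also invariant under $t\mapsto T-t$. A \emph{symmetric Markov semigroup} is a semigroup of normal unital completely positive maps on $M$ that is self-adjoint and strongly continuous on $L^2(M,\tau)$.

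\begin{theorem}\label{thm:sym}
For every $(M,\tau)$, the transition operators give a bijection between the laws of stationary reversible continuous free Markov processes over $M$ and the symmetric Markov semigroups on $M$.
\end{theorem}

\begin{remark}
The closest earlier work is that of Dabrowski \cite{Da}. He constructed tracial dilations of symmetric Markov semigroups, and, under domain assumptions, of semigroups of non-symmetric Dirichlet forms whose antisymmetric part is a derivation. As reported there, the symmetric case was found independently by Junge, Ricard and Shlyakhtenko. So the existence of a dilation in Theorem \ref{thm:sym} is known, and our approximation of the generator is of the same kind as theirs. What we add is the intrinsic characterization and uniqueness.

Dabrowski defines his state by a recursion suggested by a formal It\^o formula. Proposition \ref{prop:exp} shows that a discrete recursion of this type is forced by the free Markov property. Condition (J-2) is a pathwise relative of his derivation condition, but Theorem \ref{thm:class} is an equivalence and involves no stationarity, sector condition or domain. We do not settle existence for non-reversible processes in several variables.
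\end{remark}

The proofs use two ideas. First, an energy estimate lets us expand any moment in shorter moments, with an error controlled by $V_\Pi$. This gives uniqueness and a convergence theorem for discrete-time chains. Second, we pair each jump of $X$ with an opposite jump and replace the pair by a small rotation in the $2\times2$ matrices, carried by many paths that do not jump. This almost preserves the transition operators and makes the fourth variation small.

\subsection{Weak solutions of free SDEs.}
Let $\alpha_t(x)$ and $\sigma_t(x,y)=\sigma_t(y,x)$ be real Borel functions, and consider
\begin{equation}\label{eq:SDE}
\dd U_t=\alpha_t(U_t)\,\dd t+\sigma_t(U_t,U_t)\#\dd W_t .
\end{equation}
Here $\sigma_t(U_t,U_t)$ means $\sigma_t(U_t\otimes1,1\otimes U_t)$, and $(b\otimes c)\#w=bwc$. Equation \eqref{eq:WY} with scalar coefficient functions is the case $\sigma(x,y)=\sum_i\beta^i(x)\gamma^i(y)$. A \emph{weak solution} consists of a filtration $\sF_t$, a free Brownian motion $W$ relative to it, and an adapted $L^2$-continuous self-adjoint process $U$ satisfying \eqref{eq:SDE}, with
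\begin{equation}\label{eq:int}
\int_0^T\Bigl(\|\alpha_t\|^2_{L^2(\mu_t)}+\|\sigma_t\|^2_{L^2(\mu_t\otimes\mu_t)}\Bigr)\dd t<\infty\qquad\text{for all }T.
\end{equation}
For smooth $\phi$ define, with the continuous extension to $x=y$,
\[
\phi^{[1]}(x,y)=\frac{\phi(y)-\phi(x)}{y-x},\qquad
\phi^{[2]}(x,y)=\frac{\phi(y)-\phi(x)-\phi'(x)(y-x)}{(y-x)^2},
\]
and put
\[
L_t\phi(x)=\alpha_t(x)\phi'(x)+\int\phi^{[2]}(x,y)\,\sigma_t(x,y)^2\,\mu_t(\dd y).
\]
A classical process $X$ with marginals $\mu_t$ \emph{solves the martingale problem} if it is $L^2$-continuous, \eqref{eq:int} holds, and $\phi(X_t)-\int_0^tL_s\phi(X_s)\dd s$ is a martingale for every $\phi\in C_c^\infty(\R)$. The next result is a converse to the free Markov property of solutions.

\begin{theorem}\label{thm:SDE}
A continuous free Markov process $U$ in one variable is a weak solution of \eqref{eq:SDE}, on an enlargement of $(\sA,\tau)$, if and only if its classical version solves the martingale problem.
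\end{theorem}

Together with the classification, this turns weak solvability into a commutative problem.

\begin{theorem}\label{thm:weak}
Let $X$ solve the martingale problem, with marginals $\mu_t$. Assume the following uniqueness property of the linear Fokker--Planck equation.
\begin{enumerate}
\item[\rm(U)] For every $T$, if $\rho$ is bounded and Borel and $\int_0^T\!\int\rho\,(\partial_s+L_s)\phi\,\dd\mu_s\,\dd s=0$ for all $\phi\in C_c^\infty([0,T)\times\R)$, then $\rho=0$ almost everywhere for $\mu_s(\dd x)\dd s$ on $[0,T]\times\R$.
\end{enumerate}
Then \eqref{eq:SDE} has a weak solution with marginals $\mu_t$. All weak solutions with these marginals have the same joint law, and they are continuous free Markov processes with classical version $X$.
\end{theorem}

No continuity or ellipticity of the coefficients is assumed. The marginals, on the other hand, are taken as given: we make no claim about uniqueness for the nonlinear equation that they satisfy.

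\subsection{Stationary solutions.}
Wei and Yin \cite{WY} obtained stationary distributions under a dissipativity condition. The results above show that a stationary distribution always carries a reversible solution, although no gradient structure is assumed.

\begin{corollary}\label{cor:stat}
Let $\alpha,\sigma$ be independent of time. Let $\mu$ be a probability measure with finite second moment such that $\alpha\in L^2(\mu)$ and $\sigma\in L^2(\mu\otimes\mu)$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item Equation \eqref{eq:SDE} has a weak solution with $\mu_t=\mu$ for all $t$.
\item $2\int\alpha\psi\,\dd\mu+\iint\psi^{[1]}\sigma^2\,\dd\mu\,\dd\mu=0$ for all $\psi\in C_c^\infty(\R)$.
\item Equation \eqref{eq:SDE} has a weak solution with marginal $\mu$ that is a stationary reversible continuous free Markov process.
\end{enumerate}
\end{corollary}

The implication from (ii) to (i) is essentially contained in \cite[Theorem 28]{Da}. By (iii), if the initial distribution determines the joint law, as it does for \eqref{eq:WY} with Lipschitz coefficient functions, then every solution with constant marginals is reversible.

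\subsection{Organization of the paper.}
Section \ref{sec:pre} contains preliminaries. Section \ref{sec:uniq} proves Theorem \ref{thm:unique} and the convergence theorem. Theorems \ref{thm:class} and \ref{thm:sym} are proved in Section \ref{sec:exist}, and the results on free SDEs in Section \ref{sec:SDE}. Section \ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:pre}

We use two facts about freeness with amalgamation. The first is \cite[Lemma 2.1]{BS01}.
\begin{enumerate}
\item[(F-1)] If $\sB\subset\sB_1$ and $\mathscr D$ is free from $\sB_1$, then $W^*(\sB,\mathscr D)$ and $\sB_1$ are free over $\sB$.
\item[(F-2)] Let $\sB_1,\sB_2$ be free over $\sB$, and let $E$ be the expectation onto $\sB$. If $x,y\in\sB_1$ and $d,d'\in L^2(\sB_2)$ with $Ed=Ed'=0$, then $\tau(dx)=0$ and $\tau(dxd'y)=\tau(d\,(Ex)\,d'\,(Ey))$.
\end{enumerate}
To see (F-2), write $x=Ex+x^\circ$ and $y=Ey+y^\circ$. Every term containing $x^\circ$ or $y^\circ$ has trace zero.

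A \emph{coupling} of two tracial algebras is a tracial von Neumann algebra containing trace-preserving copies of both. Given couplings $C_k$ of $M_{t_k}$ and $M_{t_{k+1}}$, form
\[
C_0*_{M_{t_1}}C_1*_{M_{t_2}}\cdots*_{M_{t_{K-1}}}C_{K-1}.
\]
By associativity of amalgamated free products, the $M_{t_k}$ form a free Markov process indexed by $\{t_k\}$. We call it the \emph{chain} built from the couplings.

An $L^2$-martingale $N$ on $[0,T]$ is \emph{regular} if for each $\eps>0$ there is a bounded martingale $Y$ with $\|N_T-Y_T\|_2\le\eps$ and $\sum_k\|\Delta_kY\|_4^4\to0$ as $|\Pi|\to0$. Regular martingales form a closed subspace, stable under adjoints and under integration of simple adapted biprocesses. Free Brownian motion is regular. We need two further properties.
\begin{enumerate}
\item[(R-1)] If $N$ is regular and bounded, then $\sum_k\|\Delta_kN\|_4^4\to0$.
\item[(R-2)] If $N$ is regular and $\|e_k\|$, $\|c_k\|$ and $\sum_k\|e_k\|_2^2$ stay bounded, then $\sum_k|\tau(\Delta_kN\,e_k\,\Delta_kN\,c_k)|\to0$.
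\end{enumerate}
For (R-1), take $N$ self-adjoint and let $v$ be the sum. Writing one factor as $\Delta_kY+\Delta_k(N-Y)$ gives $v\le v^{3/4}(\sum_k\|\Delta_kY\|_4^4)^{1/4}+4\|N_T\|^3\eps$. For (R-2), replace $N$ by $Y$ at a cost $O(\eps)$ and use H\"older's inequality.

Stochastic integrals against $W$ are defined by the It\^o isometry of \cite{BS98}. For a weak solution of \eqref{eq:SDE} and $\phi\in C_c^\infty([0,t]\times\R)$, the free It\^o formula reads
\begin{equation}\label{eq:ito}
\phi_t(U_t)=\phi_0(U_0)+\int_0^t(\partial_s+L_s)\phi_s(U_s)\,\dd s+\int_0^t(\phi_s^{[1]}\sigma_s)(U_s,U_s)\#\dd W_s .
\end{equation}
The formula of \cite[Section 4.3]{BS98} is stated for bounded data. To obtain \eqref{eq:ito}, approximate $U_0$, the drift and the integrand in $L^2$ by bounded simple ones, and test against a bounded operator. By Fourier inversion and Duhamel's formula, every term is an average of expressions that are linear in the drift or at most quadratic in the integrand, with factors $e^{i\xi U_s}$. These factors converge strongly, so each term passes to the limit. By a cutoff, the martingale problem extends to smooth $\phi$ with bounded second derivative.

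\section{Uniqueness and convergence}\label{sec:uniq}

\subsection{An expansion of the moments}
In this subsection we assume only that the process is Markov and that
\begin{equation}\label{eq:four}
\tau(dxd'y)=\tau\bigl(d\,(E_sx)\,d'\,(E_sy)\bigr)
\end{equation}
whenever $s\le t$, $x,y\in\sB_{\le s}$ and $d,d'\in(1-E_s)M_t$. By (F-2), free Markov processes have this property.

Let $f_i\in M_{s_i}$, $1\le i\le n$, be contractions, and let $\Pi$ be a partition of $[0,\max s_i]$ containing every $s_i$. Put
\[
m_k^i=E_{\le t_k}f_i\in M_{t_k\wedge s_i},\qquad d_k^i=m^i_{k+1}-m^i_k .
\]
Then $\sum_k\|d_k^i\|_2^2\le1$ and $V_\Pi(f_i)=\sum_k\|d_k^i\|_4^4\le4$.

\begin{lemma}\label{lem:energy}
Let $x_k=m_k^{i_1}\cdots m_k^{i_p}$. Then $\sum_k\|E_{t_k}x_k-E_{t_{k+1}}x_k\|_2^2\le(3p+1)^2$.
\end{lemma}

\begin{proof}
Let $e_k=x_{k+1}-x_k$. Telescoping the product once gives $\sum_k\|e_k\|_2^2\le p^2$. Telescoping again writes $e_k$ as a martingale difference plus terms containing two increments, so $\sum_k\|E_{\le t_k}e_k\|_1\le p^2$.

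Put $b_k=E_{t_k}x_k$ and $b_k'=E_{t_{k+1}}x_k$, and let $\Sigma$ be the sum to be estimated. The Markov property gives $b_k'=E_{t_{k+1}}b_k$, so $\|b_k-b_k'\|_2^2=\|b_k\|_2^2-\|b_k'\|_2^2$. Since $b_{k+1}=b_k'+E_{t_{k+1}}e_k$,
\[
\Sigma\le1+\sum_k\bigl(\|b_{k+1}\|_2^2-\|b_k'\|_2^2\bigr)\le1+p^2+2\sum_k|\tau((b_k')^*e_k)| .
\]
Write $b_k'=b_k+(b_k'-b_k)$ and use that $b_k$ is a contraction in $\sB_{\le t_k}$. This gives $\Sigma\le1+3p^2+2p\sqrt\Sigma$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:exp}
For $i<j$ let
\[
b_k^{ij}=E_{t_{k+1}}\bigl(m_k^{i+1}\cdots m_k^{j-1}\bigr),\qquad
\Gamma_k^{ij}=E_{t_k}\bigl(d_k^i\,b_k^{ij}\,d_k^j\bigr).
\]
Then
\begin{equation}\label{eq:exp}
\tau(f_1\cdots f_n)=\tau(m_0^1\cdots m_0^n)+\sum_k\sum_{i<j}\tau\bigl(m_k^1\cdots m_k^{i-1}\,\Gamma_k^{ij}\,m_k^{j+1}\cdots m_k^n\bigr)+R,
\end{equation}
where $|R|\le C_n\max_{i<n}V_\Pi(f_i)^{1/4}$ and $C_n$ depends only on $n$.
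\end{proposition}

\begin{proof}
Expand $\prod_i(m_k^i+d_k^i)-\prod_im_k^i$ according to the first three increments that occur. Terms with one increment have trace zero. A term whose first three increments have indices $i<j<l$ has trace at most $\|d_k^i\|_4\|d_k^j\|_4\|d_k^l\|_2$ in modulus. Its sum over $k$ is at most $(V_\Pi(f_i)V_\Pi(f_j))^{1/4}$.

By \eqref{eq:four}, the term with exactly two increments $i<j$ has trace $\tau(d_k^ib_kd_k^jc_k)$, where
\[
b_k=E_{t_k}(m_k^{i+1}\cdots m_k^{j-1}),\qquad c_k=E_{t_k}(m_k^{j+1}\cdots m_k^nm_k^1\cdots m_k^{i-1}).
\]
Replacing $b_k$ by $b_k^{ij}$ gives the corresponding term of \eqref{eq:exp}. The total error is at most
\[
\sum_k\|d_k^i\|_4\,\|b_k-b_k^{ij}\|_4\,\|d_k^j\|_2\le V_\Pi(f_i)^{1/4}\Bigl(4\sum_k\|b_k-b_k^{ij}\|_2^2\Bigr)^{1/4},
\]
and Lemma \ref{lem:energy} applies.
\end{proof}

The purpose of moving $b_k$ to time $t_{k+1}$ is that $\Gamma_k^{ij}$ can then be computed from the transition operators. It vanishes unless $s_i,s_j>t_k$. In that case $g=m^i_{k+1}$, $h=m^j_{k+1}$ and $b=b_k^{ij}$ all lie in $M_{t_{k+1}}$, and with $P=P_{t_k,t_{k+1}}$,
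\begin{equation}\label{eq:Gamma}
\Gamma_k^{ij}=P(gbh)-P(gb)\,Ph-Pg\,P(bh)+Pg\,Pb\,Ph .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Suppose that all moments of length less than $n$ agree for the two processes. Then, for a word $w$ of length at most $n-2$, the element $E_tw\in M_t$ is the same for both. Hence so are $b_k^{ij}$ and, by \eqref{eq:Gamma}, $\Gamma_k^{ij}$. The first term of \eqref{eq:exp} is a trace in $M_0$, and the double sum consists of moments of length less than $n$. So only the remainders can differ, and they tend to zero with $|\Pi|$.
\end{proof}

\begin{remark}\label{rem:four}
The proof applies to any two continuous Markov processes that satisfy \eqref{eq:four} and have the same transition operators.
\end{remark}

\subsection{Convergence of free Markov chains}

\begin{proposition}\label{prop:conv}
Fix tracial algebras $M_t$, $t\ge0$. Consider a net of free Markov chains over these algebras, indexed by $\iota$, such that each time eventually belongs to the time set of the chain. Assume that
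\begin{enumerate}[\rm(a)]
\item for all $s\le t$, the operators $P^\iota_{s,t}$ and their adjoints converge strongly in $L^2$;
\item $\lim_{|\Pi|\to0}\limsup_\iota V_\Pi^\iota(f)=0$ for all $t$ and $f\in M_t$.
\end{enumerate}
Then all moments converge to those of a continuous free Markov process with transition operators $\lim_\iota P^\iota_{s,t}$.
\end{proposition}

\begin{proof}
We show by induction on the length that $E_t^\iota w$ converges in $L^2(M_t)$ for every word $w$ and every $t$. Once this is known for a given length, it remains true for bounded letters that depend on $\iota$ and converge in $L^2$. Length one is (a).

Let $w=f_1\cdots f_{n-1}$ be a product of contractions. Apply \eqref{eq:exp} with a fixed $\Pi$ and with $f_n$ in the unit ball of $M_t$. Each term other than $R$ has the form $\tau(y^\iota f_n)$, where $y^\iota\in M_t$ converges in $L^2$:
\begin{itemize}
\item For the first term this follows from (a).
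\item If $j<n$, then $\Gamma_k^{ij}$ converges by induction and \eqref{eq:Gamma}. With $r=t_k\wedge t$, the element $y^\iota$ is the image under $(P^\iota_{r,t})^*E_r^\iota$ of a word of length at most $n-2$ with convergent letters.
\item If $j=n$, the term is $\tau(c\,\Gamma_k^{in})$ with $c=E^\iota_{t_k}(m_k^1\cdots m_k^{i-1})$. Both $c$ and $b_k^{in}$ converge. By \eqref{eq:Gamma}, $y^\iota$ is obtained from convergent elements by products, transition operators and their adjoints.
\end{itemize}
The bound on $R$ does not involve $f_n$. Hence $E_t^\iota w$ lies within $C_n\max_{i<n}V^\iota_\Pi(f_i)^{1/4}$ of a convergent net in $L^1(M_t)$. By (b) it is Cauchy in $L^1$, and being bounded it converges in $L^2$.

The limits of the moments define a tracial state on the algebraic free product of the $M_t$. The GNS construction gives a process in which $E_tw=\lim_\iota E_t^\iota w$. Let $x_1,\dots,x_p$ be linear combinations of words, taken alternately from the past and the future of $t$, with $E_tx_j=0$. In the chain, $E^\iota_t\prod_j(x_j-E_t^\iota x_j)=0$. Since $E_t^\iota x_j$ is bounded and tends to zero in $L^2$, we get $E_t(x_1\cdots x_p)=0$. By density the limit is free Markov. It is continuous because $V_\Pi(f)=\lim_\iota V^\iota_\Pi(f)$.
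\end{proof}

\section{Existence of continuous free Markov processes}\label{sec:exist}

\subsection{Balanced jumps}
Let $X$, $m$ and $Z$ be as in Definition \ref{def:bal}, and let $A=\langle m\rangle$. For $I=(r,s]$ we write $y_I=y_s-y_r$. We regard $z_s$ both as a random variable and as an element of $M_s=L^\infty(\mu_s)$.

\begin{lemma}\label{lem:riemann}
Suppose that $m$ is $L^2$-continuous, and let $\phi(z,z')$ be continuous and zero for $z=z'$. Then, as $|\Pi|\to0$,
\[
\sum_k\EE\Bigl|(\Delta_km)^2\phi(Z_{t_k},Z_{t_{k+1}})-\sum_{s\in I_k}(m_s-m_{s-})^2\phi(Z_{s-},Z_{s+})\Bigr|\to0 .
\]
Consequently, {\rm(J-2)} implies
\begin{equation}\label{eq:bal}
\sum_k\bigl|\EE[(\Delta_km)^2\phi(Z_{t_k},Z_{t_{k+1}})]\bigr|\to0
\end{equation}
for all continuous antisymmetric $\phi$. Conversely, \eqref{eq:bal} for antisymmetric polynomials implies {\rm(J-2)}.
\end{lemma}

\begin{proof}
Take a sequence of partitions and a countable set $D$ containing their points and the rationals. Almost surely, $Z|_D$ has one-sided limits everywhere and $m$ is continuous at each point of $D$. Given $\eps>0$, the oscillation of $Z|_D$ exceeds $\eps$ at only finitely many times. On the closed intervals containing such a time, the two expressions have the same limit, which is zero if the time lies in $D$.

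On all other intervals the oscillation is eventually at most $2\eps$. They contribute at most $\omega(2\eps)(\sum_k(\Delta_km)^2+[m]_t)$, where $\omega$ is the modulus of continuity of $\phi$. The last factor is bounded in $L^2$ and dominates the whole sum up to a constant, so the convergence holds in $L^1$. The other statements follow by summing over the intervals in $(0,r]$ and using the Stone--Weierstrass theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}, {\rm(i)}$\Rightarrow${\rm(ii)}$\Rightarrow${\rm(iii)}]
The first implication is trivial. Assume (ii). Then $m$ is $L^2$-continuous. Subdivide an interval $I=(r,s]$, and in $\sA$ put $G_k=E_{t_k}(\Delta_km)^2$ and $G=\sum_kG_k$. Since $E_{\le t_k}\sum_{l\ge k}G_l\le E_{\le t_k}(m_I^2)$, we have
\[
\|G\|_2^2\le2\sum_k\sum_{l\ge k}\tau(G_kG_l)\le2\tau(Gm_I^2),\qquad\text{so}\qquad\|G\|_2\le2\|m_I\|_{L^4(\tau)}^2 .
\]
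The number $\|G\|_2$ involves only two-point functions, so it is the same for $X$. For $X$, the sums $G$ converge weakly in $L^1$ to $A_I$ as the subdivision is refined. Hence $\sum_k\|A_{I_k}\|_2^2\le4V_\Pi(f)$ for every $\Pi$, and $A$ has no jumps. This is (J-1).

Let $u_s,v_s$ be two polynomials evaluated at $Z_s$, and let $d=\Delta_km$. When $d$ is expanded in $\tau(d\,v_{t_{k+1}}d\,u_{t_k})$, each term is cyclically a product of one element of $M_{t_k}$ and one of $M_{t_{k+1}}$. So this trace equals $\EE[d^2u_{t_k}v_{t_{k+1}}]$. By traciality,
\begin{align*}
\bigl|\EE[d^2(u_{t_k}v_{t_{k+1}}-v_{t_k}u_{t_{k+1}})]\bigr|
&=\bigl|\tau(d\,v_{t_{k+1}}d\,u_{t_k})-\tau(d\,v_{t_k}d\,u_{t_{k+1}})\bigr|\\
&\le C\|d\|_{L^4(\tau)}^2\bigl(\|\Delta_ku\|_2+\|\Delta_kv\|_2\bigr).
\end{align*}
As $\sum_k\EE|\Delta_kZ|^2$ is bounded, the sum over $k$ is $O(V_\Pi(f)^{1/2})$. Lemma \ref{lem:riemann} gives (J-2).
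\end{proof}

For the converse we need to know that jumps neither start nor end in rare sets.

\begin{lemma}\label{lem:rare}
Let $X$ have balanced jumps and let $\delta,c>0$. Let $B_k$ be events, each in $\sigma(X_{t_k})$ or in $\sigma(X_{t_{k+1}})$, with $\sum_k\PP(B_k)\le c$. Then $\sum_k\PP(B_k,\,|\Delta_km|>\delta)\to0$ as $|\Pi|\to0$.
\end{lemma}

\begin{proof}
For $I=(r,s]$, the variable $[m]_I-A_I$ has zero conditional expectation given $X_r$. The same holds given $X_s$. Indeed, $[m]-A$ is a martingale of integrable variation with jumps $(m_q-m_{q-})^2$. So if $u$ is the coordinate of $(g,s)$, then (J-2) gives
\[
\EE\bigl[g(X_s)([m]_I-A_I)\bigr]=\EE\sum_{q\in I}(u_q-u_{q-})(m_q-m_{q-})^2=0 .
\]
Now Lemma \ref{lem:riemann}, with $\phi(z,z')=\min(1,|z-z'|/\delta)$, yields
\[
\delta^2\sum_k\PP(B_k,|\Delta_km|>\delta)\le\sum_k\EE[A_{I_k};B_k]+o(1)\le\Bigl(c\sum_k\|A_{I_k}\|_2^2\Bigr)^{1/2}+o(1).
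\]
This tends to zero, because $A$ is continuous and $A_t\in L^2$.
\end{proof}

\subsection{A fourth moment estimate}
The following lemma will be used to check hypothesis (b) of Proposition \ref{prop:conv}.

\begin{lemma}\label{lem:fourth}
Let $M_0,\dots,M_K$ be a Markov chain in $(\sA,\tau)$. Let $m_k,n_k\in M_k$ be self-adjoint contractions with $p_k:=n_k-m_k^2\ge0$ and $p_K=0$, and put $d_k=m_{k+1}-m_k$. Suppose that each of
\[
\sum_k\|E_kd_k\|_1,\qquad\sum_k\|E_k(n_{k+1}-n_k)\|_1,\qquad\sum_k\|d_k\|_4^4
\]
is at most $\eta\le1$. Then, with a universal constant $C$,
\[
\|m_K-m_0\|_4^4\le C(R+\sqrt\eta),\qquad R:=\sum_k\tau(p_kd_k^2).
\]
\end{lemma}

\begin{proof}
First, $\sum_k\|d_k\|_2^2\le1-2\sum_k\tau(m_kd_k)\le3$. Since $d_k^2+\Delta_kp=\Delta_kn-m_kd_k-d_km_k$, we have $\sum_k\|E_k(d_k^2+\Delta_kp)\|_1\le3\eta$. Therefore
\[
D:=\sum_k\|\Delta_kp\|_2^2\le-2\sum_k\tau(p_k\Delta_kp)\le2R+O(\eta).
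\]
Let $x_k=m_k-m_0$ and $\Sigma=\sum_k\|x_kd_k\|_2^2=\sum_k\tau(x_k^2d_k^2)$. Summation by parts, with $x_0=p_K=0$, gives
\[
\Sigma=-\sum_k\tau(x_k^2\Delta_kp)+O(\eta)=\sum_k\tau\bigl(p_{k+1}(x_kd_k+d_kx_k+d_k^2)\bigr)+O(\eta).
\]
Writing $p_{k+1}=p_k+\Delta_kp$, we get $\Sigma\le R+2\sqrt{D\Sigma}+\sqrt{D\eta}+O(\eta)$. Hence $\Sigma\le C(R+\eta)$.

Finally, expand $\tau((x_k+d_k)^4)-\tau(x_k^4)$ and sum over $k$. The terms linear in $d_k$ contribute $O(\eta)$, the quadratic terms at most $6\Sigma$, and the others $O(\sqrt\eta)$.
\end{proof}

\subsection{Replacing jumps by rotations}

\begin{proposition}\label{prop:step}
Let $X$ have balanced jumps and let $\eta>0$. Let $Z=(z^1,\dots,z^\ell)$ be the coordinates of pairs $(f_i,s_i)$ with $|f_i|\le1$. There are a partition of $[0,\max s_i]$ containing every $s_i$ and couplings $C_k$ of $M_{t_k}$ and $M_{t_{k+1}}$, with transition operators $P_k'$, such that
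\begin{equation}\label{eq:a}
\sum_k\ \sum_{i:\,s_i>t_k}\|\Delta_kz^i\|_{L^4(C_k)}^4\le\eta
\end{equation}
and, for $P_k=P_{t_k,t_{k+1}}$ and every $1$-Lipschitz function $\phi$ on $[-1,1]^\ell$,
\begin{equation}\label{eq:b}
\sum_k\Bigl(\|(P_k'-P_k)\phi(Z_{t_{k+1}})\|_1+\|(P_k'-P_k)^*\phi(Z_{t_k})\|_1\Bigr)\le\eta .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\delta>0$, an integer $N\ge1$ and $0<\eps<\min(\delta,(N+1)^{-1/2})$. Let $(\chi_a)$ be a finite continuous partition of unity on $[-1,1]^\ell$ with supports of diameter at most $\eps$. Let $\vartheta:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\delta^2]$ and to $1$ on $[2\delta^2,\infty)$.

We work on the $k$-th step and omit the index $k$. Let $\gamma(\dd x,\dd y)$ be the law of $(X_{t_k},X_{t_{k+1}})$, and write $Z_{t_k}=\zeta(x)$ and $Z_{t_{k+1}}=\zeta'(y)$. Put
\[
\rho(x,y)=\sum_{i:\,s_i>t_k}(\zeta_i'(y)-\zeta_i(x))^2,\qquad\theta=\vartheta(\rho).
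\]
We denote total mass by $|\cdot|$, and we note that $\sum_k\int|\zeta'-\zeta|^2\dd\gamma\le2\ell$.

\emph{Step 1: pairing the jumps.} Let $\gamma_0$ be the restriction of $\gamma$ to $\{|\zeta'(y)-\zeta(x)|\le\eps\}$. Call $x$ \emph{good} if $\gamma(|\zeta'-\zeta|>\eps\mid x)\le1/(4N)$, and define good $y$ in the same way. By Markov's inequality, the probabilities of the bad sets have a sum over $k$ of at most $16N\ell/\eps^2$. By Lemma \ref{lem:rare}, the $\theta\gamma$-mass of the pairs with $x$ or $y$ bad, summed over $k$, tends to zero with $|\Pi|$.

The function $\theta$ is $\rho$ times a continuous symmetric function of $(\zeta,\zeta')$. So by \eqref{eq:bal}, the masses of $\chi_a(\zeta)\chi_b(\zeta')\theta\gamma$ and $\chi_b(\zeta)\chi_a(\zeta')\theta\gamma$ differ by amounts whose absolute values have sum $o(1)$. Restricting to good pairs and scaling down, we obtain measures $\nu_{ab}\le\chi_a(\zeta)\chi_b(\zeta')\theta\gamma$, carried by good pairs, such that
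\[
|\nu_{ab}|=|\nu_{ba}|,\qquad\sum_k|\theta\gamma-\nu|=o(1),\qquad\sum_k|\nu|\le2\ell/\delta^2,\qquad\text{where }\nu=\sum_{a,b}\nu_{ab}.
\]
Omitting terms of zero mass, set
\[
Q(\dd x,\dd y,\dd\tilde x,\dd\tilde y)=\sum_{a,b}\frac{\nu_{ab}(\dd x,\dd y)\,\nu_{ba}(\dd\tilde x,\dd\tilde y)}{|\nu_{ab}|}.
\]
This measure is symmetric in the two pairs, and each pair has law $\nu$. Moreover $|\zeta(x)-\zeta'(\tilde y)|\le\eps$ and $|\zeta(\tilde x)-\zeta'(y)|\le\eps$ almost everywhere. Let $\lambda$ be the law of $(x,\tilde y)$ under $Q$. It has the same marginals as $\nu$.

\emph{Step 2: making room for $N\lambda$.} Using the conditional distributions of $\gamma_0$, define
\[
\Lambda(\dd x,\dd y,\dd x_1,\dd y_1)=N\lambda(\dd x,\dd y)\,\gamma_0(\dd x_1\mid y)\,\gamma_0(\dd y_1\mid x),
\]
and denote its marginals by subscripts. Since $\nu\le\gamma-\gamma_0$, the $x$-marginal of $N\lambda$ is at most $\frac14\mu_{t_k}$. It is carried by the good set, where the $x$-marginal of $\gamma_0$ is at least $\frac34\mu_{t_k}$. Hence $\Lambda_{xy_1}\le\gamma_0/3$, and likewise $\Lambda_{x_1y}\le\gamma_0/3$. It follows that
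\[
\kappa:=\gamma-\nu-\Lambda_{xy_1}-\Lambda_{x_1y}+\Lambda_{x_1y_1}\ge0 .
\]
The measure $\gamma'=\kappa+\nu+N\lambda$ satisfies
\begin{equation}\label{eq:diff}
\int g(x)h(y)\,\dd(\gamma'-\gamma)=\int\bigl(g(x)-g(x_1)\bigr)\bigl(h(y)-h(y_1)\bigr)\,\dd\Lambda .
\end{equation}
In particular, it has the same marginals as $\gamma$.

\emph{Step 3: the coupling.} Let $C_k=L^\infty(\kappa)\oplus L^\infty((N+1)Q;\mathbb M_2)$, with the normalized trace on $\mathbb M_2$. Let $O$ be the plane rotation by an angle with sine $(N+1)^{-1/2}$. Embed $g\in M_{t_k}$ and $h\in M_{t_{k+1}}$ by
\[
g\mapsto g(x)\oplus\begin{pmatrix}g(x)&0\\0&g(\tilde x)\end{pmatrix},\qquad
h\mapsto h(y)\oplus O\begin{pmatrix}h(\tilde y)&0\\0&h(y)\end{pmatrix}O^* .
\]
By the symmetry of $Q$, the trace of the product is $\int g(x)h(y)\,\dd(\kappa+N\lambda+\nu)$. So $C_k$ is a coupling with two-point measure $\gamma'$.

Under $\Lambda$ we have $|\zeta(x)-\zeta(x_1)|\le2\eps$ and $|\zeta'(y)-\zeta'(y_1)|\le2\eps$. By \eqref{eq:diff}, the left side of \eqref{eq:b} is at most
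\[
8\eps N\sum_k|\nu|\le16\eps N\ell/\delta^2 .
\]
On the matrix summand, which has mass $(N+1)|\nu|$, the norm of $\Delta_kz^i$ is at most $\eps+2(N+1)^{-1/2}\le3(N+1)^{-1/2}$. On the scalar summand we use
\[
\kappa\le(1-\theta)\gamma+(\theta\gamma-\nu)+\Lambda_{x_1y_1}.
\]
Here $\rho\le2\delta^2$ where $\theta<1$, and $\rho\le9\eps^2$ under $\Lambda_{x_1y_1}$. So the left side of \eqref{eq:a} is at most
\[
4\ell\delta^2+o(1)+81\Bigl(N\eps^4+\frac\ell N\Bigr)\frac{2\ell}{\delta^2}.
\]
Choose $\delta$ small, then $N$ large, then $\eps$ small, and finally $\Pi$ fine.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}, {\rm(iii)}$\Rightarrow${\rm(i)}]
Let $\iota$ consist of a finite set of pairs $(f_i,s_i)$ and a number $\eta>0$, directed by inclusion and by decreasing $\eta$. To $\iota$ associate the chain built from the couplings of Proposition \ref{prop:step}. We check the hypotheses of Proposition \ref{prop:conv}. By linearity it suffices to consider real $f$ with $|f|\le1$.

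Let $z$ be the coordinate of $(f,t)$. For $s\le t$ and large $\iota$,
\[
P^\iota_{s,t}f-z_s=\sum_{s\le t_k<t}P^\iota_{s,t_k}(P_k'-P_k)z_{t_{k+1}}
\]
has $L^1$-norm at most $\eta$ by \eqref{eq:b}. The adjoints are treated in the same way, using $z_s$ for $s\ge t$. This proves (a), with limit $P_{s,t}$.

Fix $I=(r,s]\subset[0,t]$. Let $m=z|_{[0,t]}$, and let $n$ be the coordinate of $(m_s^2,s)$. By \eqref{eq:a} and \eqref{eq:b}, for large $\iota$ Lemma \ref{lem:fourth} applies to $m$ and $n$ on $[r,s]$. By \eqref{eq:b}, the quantity $R$ differs from its value for $X$ by $O(\eta)$. For $X$ we have $p_q=\EE[A_s-A_q\mid\mathcal F_q]\le\EE[A_I\mid\mathcal F_q]$. Doob's inequality then gives
\[
R=\sum_k\EE[p_{t_k}A_{I_k}]+O(\eta)\le2\|A_I\|_2^2+O(\eta).
\]
Together with (a), this shows that $\limsup_\iota V^\iota_\Pi(f)\le C\sum_{I\in\Pi}\|A_I\|_2^2$ for every fixed $\Pi$. By (J-1) the right side tends to zero with $|\Pi|$, which proves (b).

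In the limit process, let $U_t$ correspond to the identity function in $L^0(\mu_t)$. Then $U$ has classical version $X$. The bijection follows from Theorem \ref{thm:unique}.
\end{proof}

\subsection{Symmetric semigroups}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
The transition operators of a stationary reversible process form a self-adjoint semigroup $P_t$. Continuity of the process gives $\langle f,P_{2h}f\rangle=\|P_hf\|_2^2\to\|f\|_2^2$, so the semigroup is strongly continuous. Injectivity is Theorem \ref{thm:unique}.

Conversely, let $P_t=e^{tG}$ be a symmetric Markov semigroup. Put $G_h=(P_h-1)/h$ and $\cE_h(a,b)=-\tau(a^*G_hb)$, and let $\cE=\sup_h\cE_h$ be the Dirichlet form. By \cite{DL}, $\mathcal D=M\cap D(\cE)$ is an algebra, and $\cE(ab)^{1/2}\le\|a\|\cE(b)^{1/2}+\|b\|\cE(a)^{1/2}$.

Since $P_h$ is symmetric, there is an $M$-valued semicircular element $S$ with $E_M(SbS)=P_hb$ in a tracial algebra containing $M$ \cite{Sh}. It has norm at most $2$, and $-S$ has the same $M$-valued distribution. Take a partition of mesh at most $h^3$ containing a prescribed finite set of times. Let $\eps_k=|I_k|/h$ and $u_k=\exp(i\sqrt{\eps_k}S)$, and build the chain from the couplings $(M,u_kMu_k^*)$. In operator norm,
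\begin{equation}\label{eq:onestep}
P_k'g=g+|I_k|\,G_hg+O(\eps_k^2\|g\|),\qquad\|u_kgu_k^*-g\|\le4\sqrt{\eps_k}\,\|g\| ,
\end{equation}
and $\sum_k\eps_k^2=O(h)$ on bounded intervals. Each coupling is symmetric in its two algebras. So the time reversal of such a chain is the chain built on the reflected partition. We let $h\to0$ while the prescribed sets increase.

Let $g\in\mathcal D$ and $g_q=P_{s-q}g$ for $q\le s$. Then $\|Gg_q\|_2\le(s-q)^{-1/2}\cE(g)^{1/2}$ is integrable in $q$. By \eqref{eq:onestep} and dominated convergence,
\begin{equation}\label{eq:match}
\sum_k\|P_k'g_{t_{k+1}}-g_{t_k}\|_2\le\int_0^s\|(G_h-G)g_q\|_2\,\dd q+O(h)\to0,
\end{equation}
and also $\sum_k\|g_{t_{k+1}}-g_{t_k}\|_{L^2(M)}^2\to0$. Telescoping, density and time reversal give hypothesis (a) of Proposition \ref{prop:conv}.

For (b), note that $V^\iota_\Pi(f)\le4\|f\|^2\|f\|_2^2$ and that $(V_\Pi^\iota)^{1/4}$ is a seminorm. So we may assume that $f\in\mathcal D$ is a self-adjoint contraction. On $I=(r,s]\subset[0,t]$ take $m_q=P_{t-q}f$ and $n_q=P_{s-q}(m_s^2)$. By \eqref{eq:onestep} and \eqref{eq:match}, Lemma \ref{lem:fourth} applies with $\eta\to0$, and
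\[
R=\sum_k|I_k|\,\Theta_h(m_{t_k},p_{t_k})+o(1),
\]
where
\[
\Theta_h(g,p)=\tau\bigl(p\,[G_h(g^2)-gG_hg-(G_hg)g]\bigr)=\cE_h(g,gp+pg)-\cE_h(g^2,p).
\]
It remains to show that $\Theta_h(m_q,p_q)\to0$ as $|I|\to0$, uniformly in $h$, $I$ and $q$. We have $\|p_q\|_2^2\le\tau(p_q)\le2|I|\cE(f)$ and $\cE(p_q)\le16\cE(f)$. For $a,b\in D(\cE)$ and $c>0$, the spectral theorem gives
\[
|\cE_h(a,b)|\le c\|a\|_2\|b\|_2+\cE(1_{\{-G>c\}}a)^{1/2}\cE(b)^{1/2}.
\]
Hence $\Theta_h(g,p_q)\to0$ uniformly for each fixed self-adjoint $g\in\mathcal D$. Moreover $\Theta_h(\cdot,p_q)$ is a nonnegative quadratic form bounded by $2\cE$, and $\{m_q:q\le t\}$ is compact in the form norm. The claim follows, and with it (b).

Proposition \ref{prop:conv} gives a continuous free Markov process with transition operators $P_{t-s}$. It is stationary by Theorem \ref{thm:unique}. The reversed chains converge to the same law on $[0,T]$, so it is reversible.
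\end{proof}

\section{Weak solutions of free SDEs}\label{sec:SDE}

\subsection{Construction of the driving noise}
We need an $L^2$ version of the free L\'evy characterization of Biane, Capitaine and Guionnet \cite{BCG}. We prove it by Lindeberg's method, which was used in free probability in \cite{Ka}.

\begin{lemma}\label{lem:levy}
Let $W$ be a self-adjoint $\sF_t$-martingale with $W_0=0$, regular on bounded intervals. Suppose that $\tau(W_IbW_Ic)=|I|\tau(b)\tau(c)$ for all $I=(s,t]$ and $b,c\in\sF_s$. Then $W$ is a free Brownian motion relative to $\sF_t$.
\end{lemma}

\begin{proof}
Let $S$ be a free Brownian motion, free from all $\sF_t$. For $a_j\in\sF_s$ and $\xi_j\in\R$ put $\Phi(x)=\tau(a_1e^{i\xi_1x}\cdots a_ne^{i\xi_nx})$. We must show that $\Phi(W_I)=\Phi(S_I)$. Choose a self-adjoint $Y$ as in the definition of regularity. Partition $I$ and put $x_k=Y_{t_k}-Y_s+S_t-S_{t_{k+1}}$. Then
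\[
\Phi(Y_I)-\Phi(S_I)=\sum_k\bigl(\Phi(x_k+\Delta_kY)-\Phi(x_k+\Delta_kS)\bigr).
\]
By Duhamel's formula, $\Phi(x_k+d)-\Phi(x_k)$ is an integral of terms $\tau(db)$ and $\tau(dbdc)$, plus $O(\|d\|_4^2\|d\|_2)$. Here $b,c$ are uniformly bounded elements of $W^*(\sF_{t_k},S_t-S_{t_{k+1}})$ that do not depend on $d$.

For $d=\Delta_kS$ these terms are $0$ and $|I_k|\tau(b)\tau(c)$. For $d=\Delta_kY$, (F-1) and (F-2) show that the first vanishes, and that $b,c$ may be replaced in the second by their expectations onto $\sF_{t_k}$. Replacing $Y$ by $W$ there costs $O(\eps)$ in total and gives $|I_k|\tau(b)\tau(c)$. The remainders have sum $o(1)$. Thus $\Phi(Y_I)-\Phi(S_I)=O(\eps)$. Since $\Phi$ is Lipschitz for the $L^2$-norm, we conclude by letting $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SDE}]
If $U$ is a weak solution, then \eqref{eq:ito} gives $P_{s,t}\phi-\phi=\int_s^tP_{s,u}L_u\phi\,\dd u$. For the Markov process $X$ this is the martingale problem.

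Conversely, let $X$ solve the martingale problem. Put
\[
N_t=U_t-U_0-\int_0^t\alpha_u(U_u)\,\dd u,\qquad a_u(x)=\int\sigma_u(x,y)^2\mu_u(\dd y).
\]
The test functions $x$ and $x^2$, the Markov property and integration by parts show that $N_t$ and $N_t^2-\int_0^ta_u(U_u)\dd u$ are $\sB_{\le t}$-martingales. Since $N_T$ lies in the $L^2$-closed span of the $M_t$, $t\le T$, the martingale $N$ is regular.

\emph{Step 1: the bracket.} We claim that for $I=(s,t]$ and $b,c\in\sB_{\le s}$,
\begin{equation}\label{eq:bracket}
\tau(N_IbN_Ic)=\int_I(\tau\otimes\tau)\bigl[\sigma_u(U_u,U_u)^2\,(b\otimes c)\bigr]\,\dd u .
\end{equation}
For any partition of $I$, the martingale property and (F-2) show that the left side equals
\begin{equation}\label{eq:sum}
\sum_k\tau(\Delta_kN\,b_{t_k}\,\Delta_kN\,c_{t_k}),
\end{equation}
where $b_u=E_ub$ and $c_u=E_uc$. On the right side, too, $b,c$ may be replaced by $b_u,c_u$.

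We first compute the limit of \eqref{eq:sum} when instead $b_u=g(U_u)$ and $c_u=h(U_u)$ with $g,h\in C_c^\infty$. By (R-2) we may replace $b_{t_k}$ by $b_{t_{k+1}}$, and by \eqref{eq:int} we may replace $\Delta_kN$ by $\Delta_kU$. As in the proof of (J-2), the sum then becomes $\sum_k\EE[(\Delta_kX)^2g(X_{t_{k+1}})h(X_{t_k})]$. Write $(y-x)^2g(y)h(x)=\sum_{j=0}^2h_j(x)g_j(y)$ with $g_j,h_j\in C_c^\infty$. This function vanishes on the diagonal, so by the martingale problem the sum equals
\[
\sum_k\int_{I_k}\sum_j\EE[h_j(X_{t_k})L_ug_j(X_u)]\,\dd u\longrightarrow\int_I\iint h(x)g(y)\sigma_u(x,y)^2\,\dd\mu_u\,\dd\mu_u\,\dd u .
\]
This is the required limit.

Now let $b,c$ be general. The reverse martingale $u\mapsto E_ub$ is $L^2$-continuous off a countable set, and $u\mapsto g(U_u)$ is continuous. So for each $\eps>0$ we can cut $I$ into finitely many intervals $J$ and choose $g_J\in C_c^\infty$ with $|g_J|\le\|b\|$, such that $\|E_ub-g_J(U_u)\|_2\le\eps$ on the closure of $J$, except for intervals of total length at most $\eps$. Do the same for $c$.

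The resulting change in \eqref{eq:sum} tends to zero with $\eps$, uniformly over finer partitions. Indeed, $|\tau(dbdc)|\le\|bd\|_2\|cd\|_2$, and for $e_k\in\sB_{\le t_k}$ and $R>0$,
\[
\sum_k\|e_k\Delta_kN\|_2^2\le R\sum_k|I_k|\,\|e_k\|_2^2+\max_k\|e_k\|^2\int_I\int_{\{a_u>R\}}a_u\,\dd\mu_u\,\dd u .
\]
The same truncation controls the change in the integral. This proves \eqref{eq:bracket}.

\emph{Step 2: the noise.} Adjoin a free Brownian motion $S$, free from $\sA$, and let $\sF_t=W^*(\sB_{\le t},S_r:r\le t)$. By (F-1) and (F-2), $N$ is a regular $\sF_t$-martingale, and \eqref{eq:bracket} holds for $b,c\in\sF_s$. Also $\tau(N_IbS_Ic)=0$. Hence, for simple adapted biprocesses $H$ and $H'$,
\[
\Bigl\|\int H\#\dd N+\int H'\#\dd S\Bigr\|_2^2=\int\bigl(\|H_u\,\sigma_u(U_u,U_u)\|_2^2+\|H_u'\|_2^2\bigr)\dd u .
\]
Extend the integral by this isometry. The resulting martingales are regular. By density of smooth tensor products and Riemann approximation, the completion contains $H_u=F_u(U_u,U_u)$ whenever $F$ is Borel and $F\sigma$ is square-integrable. Let $q=1_{\{\sigma\ne0\}}$, read $q/\sigma$ as $0$ where $\sigma=0$, and put
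\[
W_t=\int_0^t(q_u/\sigma_u)(U_u,U_u)\#\dd N_u+\int_0^t(1-q_u)(U_u,U_u)\#\dd S_u .
\]
This is self-adjoint because $\sigma$ is real and symmetric. The isometry gives $\tau(W_IbW_Ic)=|I|\tau(b)\tau(c)$, so $W$ is a free Brownian motion by Lemma \ref{lem:levy}. Finally, $\int\sigma\#\dd W=\int q\#\dd N=N$. The first equality holds for simple integrands in place of $\sigma$ and extends by isometry, and the second holds because $(1-q)\sigma=0$.
\end{proof}

\subsection{Existence and uniqueness in law}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
\emph{Step 1: approximation.} We use the duality between (U) and an $L^1$ range condition, familiar from the theory of $L^1$-uniqueness \cite{St}. Fix $t$ and a real $f$ with $|f|\le1$, and write $\mathcal L=\partial_s+L_s$. By (U) and the Hahn--Banach theorem, there are $\phi^n\in C_c^\infty([0,t]\times\R)$ with $\phi_t^n\to f$ in $L^1(\mu_t)$ and $\mathcal L\phi^n\to0$ in $L^1(\mu_s\dd s)$. For smooth $\theta$,
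\begin{equation}\label{eq:chain}
\mathcal L\theta(\phi)=\theta'(\phi)\mathcal L\phi+R_\theta,\qquad
R_\theta(s,x)=\int\theta^{[2]}(\phi_s(x),\phi_s(y))\,(\phi_s^{[1]}\sigma_s)^2(x,y)\,\mu_s(\dd y).
\end{equation}
Take $\theta_1$ bounded, equal to the identity on $[-2,2]$, with $\theta_1'$ compactly supported. Take $\theta_2\ge0$ convex and Lipschitz, zero on $[-1,1]$, with $\theta_2''\ge|\theta_1''|$. Integrating \eqref{eq:chain} for $\theta_2(\phi^n)$ along $X$ shows that $R_{\theta_2}\to0$ in $L^1$. Since $|R_{\theta_1}|\le R_{\theta_2}$, the uniformly bounded functions $\psi^n=\theta_1(\phi^n)$ also satisfy $\psi_t^n\to f$ and $\mathcal L\psi^n\to0$.

Now integrate \eqref{eq:chain} for $(\psi^n-\psi^l)^2$ over $[s,t]$. This shows that $\psi_s^n$ converges in $L^2(\mu_s)$ to some $m_s$, and that $(\psi^n)^{[1]}\sigma$ converges in $L^2(\mu_s\otimes\mu_s\,\dd s)$ to some $h$.

\emph{Step 2: $X$ has balanced jumps.} Passing to the limit in the martingale problem gives $\EE[f(X_t)\mid\mathcal F_s]=m_s(X_s)$, so $X$ is Markov. This martingale has bracket $\int_0^s\!\int h_u(X_u,y)^2\mu_u(\dd y)\dd u$, so (J-1) holds.

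Take $X$ c\`adl\`ag. By \cite[Theorem II.2.42]{JS}, which identifies the characteristics from the martingale problem, its jump measure has compensator $\dd s\,j_s(X_{s-},\dd y)$, where
\[
j_s(x,\dd y)=1_{\{y\ne x\}}\frac{\sigma_s(x,y)^2}{(y-x)^2}\,\mu_s(\dd y).
\]
The measure $\mu_s(\dd x)j_s(x,\dd y)$ is symmetric. So (J-2) will follow if $m$ jumps only when $X$ does, and if every coordinate $z$ admits a Borel function $\zeta$ with
\begin{equation}\label{eq:zeta}
z_{s-}=\zeta_s(X_{s-}),\qquad z_{s+}=\zeta_s(X_s)\qquad\text{at all jump times $s$ of $X$.}
\end{equation}
By Doob's inequality, $\psi_s^n(X_s)$ converges uniformly on $[0,t]$, almost surely along a subsequence. With $\zeta=\limsup\psi^n$ along that subsequence, the identities in \eqref{eq:zeta} hold at all times $s<t$. In particular, $m$ jumps only when $X$ does.

For $s>t$, choose a Borel $\zeta$ with $z_s=\zeta_s(X_s)$ for almost every $s$. Let $B$ count the jumps of $X$ larger than $\eps$, and let $\tilde B$ be its absolutely continuous compensator. If $u$ is the coordinate of $(g,s)$ and $I=(r,s]$, then
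\[
\EE[g(X_s)(B_I-\tilde B_I)]=\EE\int_I(u_q-u_{q-})\,\dd B_q=0,
\]
by the case already proved and by symmetry. By the Markov property, $\tilde B$ therefore also compensates $B$ in reversed time. Now $z_{s-}-\zeta_s(X_{s-})$ is predictable, and $z_{s+}-\zeta_s(X_s)$ is predictable in reversed time. Both vanish $\dd s\,\dd\PP$-almost everywhere, hence also at the jumps of $B$. This proves \eqref{eq:zeta}.

Theorems \ref{thm:class} and \ref{thm:SDE} now give a weak solution that is a continuous free Markov process with classical version $X$.

\emph{Step 3: uniqueness.} Let $U$ be any weak solution with marginals $\mu_t$. Applying \eqref{eq:ito} to $\psi^n$ and passing to the limit gives
\[
f(U_t)=m_s(U_s)+\int_s^th_u(U_u,U_u)\#\dd W_u .
\]
So $U$ is Markov with the transition operators of $X$, and it is continuous by (R-1). If $d,d'$ are two such integrals and $x,y\in\sB_{\le s}$, the It\^o isometry gives
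\[
\tau(dxd'y)=\int_s^t(\tau\otimes\tau)\bigl[(h_uh_u')(U_u,U_u)\,(E_ux\otimes E_uy)\bigr]\dd u .
\]
Since $E_ux=E_uE_sx$ for $u\ge s$, and likewise for $y$, identity \eqref{eq:four} holds. By Remark \ref{rem:four}, $U$ has the same law as the solution constructed in Step 2.
\end{proof}

\subsection{Stationary solutions}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
Clearly (iii) implies (i). Assume (i). Taking traces in \eqref{eq:ito} and using a cutoff gives $\int L\phi\,\dd\mu=0$ whenever $\phi'=\psi\in C_c^\infty$. Since $\phi^{[2]}(x,y)+\phi^{[2]}(y,x)=\psi^{[1]}(x,y)$, this is (ii).

Assume (ii). Taking $\psi(x)=\eps\psi_0((x-a)/\eps)$ with $\psi_0'(0)=1$ and letting $\eps\to0$ shows that $\sigma(a,a)=0$ at every atom $a$ of $\mu$. Taking $\psi=\chi\phi'$ with $\chi,\phi\in C_c^\infty$ and symmetrizing gives
\begin{equation}\label{eq:form}
-\int\chi L\phi\,\dd\mu=\cE(\chi,\phi):=\frac12\iint_{x\ne y}\chi^{[1]}\phi^{[1]}\sigma^2\,\dd\mu\,\dd\mu .
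\end{equation}
This jump form is closable by Fatou's lemma. Its closure is a Dirichlet form, and cutoffs show that $1$ is in the domain with $\cE(1)=0$. Let $P_t$ be the associated symmetric Markov semigroup.

By smooth truncation, \eqref{eq:form} extends to all bounded $\chi\in D(\cE)$. Taking $\chi=P_sg$ with $g$ bounded yields $P_t\phi-\phi=\int_0^tP_sL\phi\,\dd s$ in $L^1(\mu)$. So the stationary classical process with semigroup $P_t$ solves the martingale problem. Theorems \ref{thm:sym} and \ref{thm:SDE} give (iii).
\end{proof}

\section{Examples}\label{sec:ex}

\subsubsection*{Strong solutions}
The solutions of \eqref{eq:WY} in \cite{WY} are adapted to $\sF_t=W^*(U_0,W_r:r\le t)$ and are Markov relative to this filtration. Every $L^2$-martingale of this filtration is regular. Indeed, the It\^o formula writes a monomial in $W^*(U_0)$ and the $W_r$ as an element of $\sF_0$, plus a stochastic integral, plus a time integral of polynomials of lower degree. One concludes by induction and density. By (R-1) these solutions are continuous, so they are determined among continuous free Markov processes by their classical versions.

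\subsubsection*{Measurable coefficients}
Let $\mu$ be compactly supported and let $k_t(x,y)\ge0$ be bounded, symmetric and Borel. Take
\[
\sigma_t(x,y)=|x-y|\sqrt{k_t(x,y)},\qquad\alpha_t(x)=\int(y-x)k_t(x,y)\,\mu(\dd y).
\]
For $\mu_t\equiv\mu$ we get $L_t\phi(x)=\int(\phi(y)-\phi(x))k_t(x,y)\mu(\dd y)$. The corresponding jump process solves the martingale problem, and (U) follows from Gronwall's inequality. So Theorem \ref{thm:weak} applies, with no regularity of $k$ in time or space.

\subsubsection*{Finite chains and classical diffusions}
For a finite chain with continuous rates and positive marginals, the coordinates are continuous functions of $(s,X_s)$, and they separate the states. So (J-2) reduces to $\mu_t(x)q_t(x,y)=\mu_t(y)q_t(y,x)$. In particular, the stationary walk that goes around a triangle in one direction is not the classical version of any continuous Markov process in a tracial algebra.

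If all martingales of $X$ are continuous, then (J-1) and (J-2) are automatic. Thus there is exactly one continuous free Markov process whose classical version is ordinary Brownian motion. It solves no equation of the form \eqref{eq:SDE}, because $L_t$ has no local second-order part when $\mu_t$ has no atoms. Similarly, stationary Brownian motion with nonzero drift on the circle, identified with $[0,1)$, yields a stationary continuous free Markov process that is not reversible.

\subsubsection*{Continuity is needed for uniqueness}
Let $U_0=U_0^*$ satisfy $U_0^2=1$ and $\tau(U_0)=0$. Let $u_t$ be a unitary process with free stationary left increments, free from $U_0$, with $\tau(u_t)=e^{-t/2}$. By (F-1), $U_t=u_tU_0u_t^*$ is free Markov. Moreover $E_sU_t=e^{-(t-s)}U_s$, so its transition operators do not depend on the choice of $u$. Since $u_t$ and $U_0u_tU_0$ are free,
\[
\tau\bigl((U_0U_t)^2\bigr)=2e^{-t}\operatorname{Re}\tau(u_t^2)-e^{-2t}.
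\]
For free unitary Brownian motion, $\tau(u_t^2)=e^{-t}(1-t)$. For the multiplicative free Poisson process with jumps $-1$ at rate $1/4$ \cite{BV}, $\tau(u_t^2)=e^{-t}(1+t)$. So these two free Markov processes have the same classical version and different laws.

\end{document}
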